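# Unitary Branching Programs: Optimal Learnability and Gap-Free Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary branching programs are branching programs whose instructions are $k\times k$ unitary matrices. Díaz Andino, Kokkou, de Oliveira Oliveira and Vadiee proved that read-once programs with $n$ inputs and gap $\delta$ can be learned from a teacher with $(n/\delta)^{O(k^2)}$ queries. In this work, we show that the optimal number of queries is $\Theta(nk\log(k/\delta))$ once $n$ is large in terms of $k$ and $\delta$. With no gap at all, it is $\Theta(n^2k^2)$ for $n\ge 8\log k$. The first bound is linear in $k$, although each matrix has $k^2$ parameters. It comes from a structure theorem: outside a bounded number of layers, a gapped program acts through finite groups of order $(k/\delta)^{O(k)}$. For fixed $k$ and $\delta$, the same theorem yields a polynomial-time learner that makes linearly many membership queries and no equivalence queries. Finally, we prove an explicit superlinear size lower bound in every dimension $2^{o(n)}$, with no gap assumption, and we answer the open questions of Díaz Andino et al.

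## 1. Introduction

A branching program of bounded width multiplies a sequence of elements of a small monoid, each selected by one input symbol. Barrington (1989) showed that programs of polynomial length over $\mathbb S_5$ already simulate circuits of logarithmic depth. Replacing permutations by unitary matrices gives a model that is close to quantum branching programs (Ablayev et al., 2001; 2002) and is suited to continuous optimization. Díaz Andino et al. (2021) proposed these *unitary branching programs* as classifiers.

Learning with queries has been studied for automata (Angluin, 1987), ordered decision diagrams (Gavaldà & Guijarro, 1995) and restricted programs of small width (Bergadano et al., 1997). Qiu (2021) learns quantum automata from an oracle that reveals amplitudes. For unitary programs, with a teacher who reveals only labels, the best result we know is the learnability theorem of Díaz Andino et al. (their Theorems 5 and 6). It learns $\delta$-gapped read-once programs of dimension $k$ with $(n/\delta)^{O(k^2)}$ queries. This bound needs a gap, and it is polynomial only for fixed $k$.

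Our main result, Theorem 6, removes both restrictions and gives matching lower bounds. The number of queries is $\Theta(nk^2\min\{n,\log(1/\delta)\})$ when $\delta\le(nk)^{-6}$ and $n\ge 8\log k$, including when there is no gap. For any fixed positive gap and large $n$, it drops to $\Theta(nk\log(k/\delta))$.

The first of these upper bounds is a routine combination of the halving algorithm (Littlestone, 1988) with a count of parameters. The second needs a new ingredient. We show that a gap forces all but boundedly many layers to act through small finite groups (Theorem 3). This is a non-uniform and quantitative relative of the fact that bounded-error measure-once quantum automata accept only group languages (Brodsky & Pippenger, 2002).

The halving algorithm is not time-efficient, so we treat running time separately. The packing argument of Rabin (1963), applied to quantum programs by Ablayev et al. (2001), already gives time $n^{O(1)}(k/\delta)^{O(k^2)}$. The structure theorem takes us further. For fixed $k,\delta$ and large $n$, a polynomial-time learner needs only $n(k/\delta)^{O(k)}$ membership queries and no counterexamples (Theorem 9). The exponent $O(k)$ is optimal for learners that use only membership queries.

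Besides learning, we study lower bounds. Díaz Andino et al. give the size bound $\Omega(n^2/(k^2\log n))$ for element distinctness, which is trivial for $k\ge\sqrt n$. We prove the bound $\Omega(n\log(n/\log k))$ for another explicit function by combining methods of Alon & Maass (1988) and Forster (2002). It is larger when $k=\omega(\sqrt n/\log n)$. We do not improve their size bound for smaller $k$. They also ask for read-once lower bounds without a gap, and whether constant dimension suffices for all sparse datasets. We prove an exponential bound for the first question, and show that the dimension needed in the second is $\sqrt n$ up to logarithmic factors.

## 2. Unitary Branching Programs

We write $[n]=\{1,\dots,n\}$ and $[\![n]\!]=\{0,\dots,n-1\}$. Logarithms are binary, $\mathbf 1$ is an identity matrix, and distances between matrices are in the operator norm. Throughout, $k\ge2$ and the arity $s\ge2$ is a constant. Hidden constants depend only on $s$ and on any subscripts shown.

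By comparing volumes in $\mathbb C^{k\times k}$, a subset of $U(k)$ with pairwise distances greater than $\eta$ has at most
$$N(\eta)=(1+2/\eta)^{2k^2}$$
points. In particular, $U(k)$ has an $\eta$-net of at most this size.

**Programs.** A program $B$ of dimension $k$ and length $\ell$ consists of indices $j_1,\dots,j_\ell\in[n]$, matrices $I_t[c]\in U(k)$ for $t\in[\ell]$ and $c\in[\![s]\!]$, and distinct class matrices $X_0,X_1\in U(k)$. Its value on $x\in[\![s]\!]^n$ is
$$value(B,x)=I_1[x_{j_1}]\cdots I_\ell[x_{j_\ell}].$$
A constant unitary factor can be absorbed into an adjacent instruction. For unitary matrices $U,X$ with columns $u_i,\xi_i$, let
$$\mathsf{MD}(U,X)=\sum_{i=1}^k|1-\langle u_i,\xi_i\rangle|^2 .$$
This function is $4k$-Lipschitz in each argument, because $|1-z|^2$ is $4$-Lipschitz on the unit disk.

The *score* of an input with value $U$ is $\mathsf{MD}(U,X_0)-\mathsf{MD}(U,X_1)$. The program outputs $1$ exactly when the score is positive. It is *$\delta$-gapped* if every score has absolute value greater than $\delta$.

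Our constructions use the following linear scores.

**Observation 1.** *For any nonempty set of entries in distinct rows and distinct columns, the score can be made four times the real part of their sum. For a value $U\oplus\mathbf 1$ with two blocks of equal size, it can be made $4\,\mathrm{Re}\,\mathrm{tr}(C^*U)$ for any $C$ with $\|C\|\le1$.*

*Proof.* Obtain $X_0$ from $X_1$ by negating the columns $\xi_i$ with $i\in T$. The score is then $4\,\mathrm{Re}\sum_{i\in T}\langle u_i,\xi_i\rangle$. For the first claim, let $X_1$ be a permutation matrix. For the second, let it be a unitary matrix with top left block $C$. ∎

Such programs can be padded to any larger dimension without changing their scores.

**Read-Once Programs.** A program is *read-once* if its indices are distinct. In Sections 3 and 4 the indices are $1,\dots,n$, as for an automaton. Any other known order reduces to this one by renaming variables. For $0<\delta<1$, let $\mathcal F(n,k,\delta)$ be the class of functions computed by such programs with dimension $k$ and gap $\delta$. Let $\mathcal F(n,k,0)$ be the class with no gap requirement.

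**Sign Patterns.** We use the theorem of Warren (1968) in the form given by Goldberg & Jerrum (1995). If $m\ge\nu$, then $m$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(8eDm/\nu)^\nu$ sign vectors in $\{-,0,+\}^m$. Each score of a read-once program is a polynomial of degree at most $2n+2$ in the $2k^2(sn+2)$ real coordinates of its matrices.

**Pauli Matrices.** Let $d=2^r$, and index the basis vectors $e_u$ of $\mathbb C^d$ by $u\in\{0,1\}^r$. For $v=(\alpha,\beta)\in\{0,1\}^{2r}$, define
$$\Pi_ve_u=(-1)^{\beta\cdot u}e_{u\oplus\alpha}.$$
These are real orthogonal matrices with $\Pi_v\Pi_{v'}=\pm\Pi_{v\oplus v'}$. The trace of $\Pi_v^{T}\Pi_{v'}$ is $d$ if $v=v'$, and $0$ otherwise. A program can produce $\Pi_v$ by reading each bit of $v$ once.

## 3. Gapped Read-Once Unitary Branching Programs

Fix $\delta>0$ and a $\delta$-gapped read-once program for a function $f$. Two strings $u,u'$ of length $t$ are *equivalent* if $f(uv)=f(u'v)$ for all $v\in[\![s]\!]^{n-t}$. Let $\mathcal Q_t$ be the set of classes at this *cut* $t$. Appending a letter defines a *transition* $\mathcal Q_{t-1}\to\mathcal Q_t$. The transitions form the minimal layered automaton $\mathcal A_f$ of $f$.

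**Normal Form.** Put $Z_t=I_1[0]\cdots I_t[0]$ and $G_t[c]=Z_{t-1}I_t[c]Z_t^{-1}$. For a string $u$ of length $t$, put $G(u)=G_1[u_1]\cdots G_t[u_t]$. Then $G_t[0]=\mathbf 1$, and the value of $x$ is $G(x)Z_n$. We set
$$\gamma=\frac{\delta}{4k},\qquad \varepsilon=\frac\gamma5,\qquad W=N(\gamma)=(k/\delta)^{O(k^2)}.$$

The next lemma is Rabin's packing argument.

**Lemma 2.** *Strings $u,u'$ of equal length with $\|G(u)-G(u')\|\le\gamma$ are equivalent. Hence $|\mathcal Q_t|\le W$ for every $t$.*

*Proof.* The scores of $uv$ and $u'v$ differ by at most $8k\gamma=2\delta$. Scores of opposite sign differ by more than $2\delta$. ∎

Call an interval of cuts *regular* if all transitions between its consecutive cuts are bijections. In a regular interval, we identify the sets $\mathcal Q_t$ along the transitions of the letter $0$. All transitions then become permutations of one set. They generate the *group of the interval*.

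Let $J(k)=(\max\{k,71\}+1)!$, and put
$$g=J(k)\lceil2\pi/\varepsilon\rceil^k=(k/\delta)^{O(k)}.$$

**Theorem 3.** *There is a number $K=K(k,\delta)$ with the following property. For every $n$ and every $f\in\mathcal F(n,k,\delta)$, the cuts $0,\dots,n$ can be partitioned into at most $K$ regular intervals, each with a group of order at most $g$.*

We call these intervals *windows*. The proof needs two lemmas. The first turns approximate symmetries into exact ones. We write $P^\eta$ for the closed $\eta$-neighbourhood of $P$ in $U(k)$.

**Lemma 4.** *There is $\eta\in(0,\varepsilon/2]$, depending only on $k$ and $\varepsilon$, with the following property. Every nonempty compact $P\subseteq U(k)$ is within Hausdorff distance $\varepsilon/2$ of a compact $S\subseteq U(k)$ such that every unitary $G$ with $PG\subseteq P^\eta$ is within distance $\varepsilon$ of the closed group $H_S=\{h\in U(k):Sh=S\}$.*

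*Proof.* Otherwise there are counterexamples $P_j$ for a sequence $\eta_j\to0$. The nonempty compact subsets of $U(k)$ form a compact space under the Hausdorff distance, so we may assume that $P_j\to S$.

For large $j$, the set $S$ is within $\varepsilon/2$ of $P_j$. Hence there is $G_j$ at distance more than $\varepsilon$ from $H_S$ with $P_jG_j\subseteq P_j^{\eta_j}$. Passing to a subsequence, we have $G_j\to G$ and $SG\subseteq S$. The matrix $G^{-1}$ is a limit of positive powers of $G$, so $SG^{-1}\subseteq S$ as well. Thus $G\in H_S$, a contradiction. ∎

The second lemma is where $k^2$ becomes $k$. It uses two published results.

- Every compact Lie group has a finite subgroup that meets all its connected components (Lee, 1968).
- Every finite subgroup of $GL_k(\mathbb C)$ has an abelian subgroup of index at most $J(k)$. This is the bound of Collins (2007) in Jordan's theorem. The cases $k<71$ follow by embedding in $GL_{71}(\mathbb C)$.

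**Lemma 5.** *Let $H$ be a closed subgroup of $U(k)$. Let $\rho$ be a group homomorphism on $H$ with $\rho(h)=\rho(h')$ whenever $\|h-h'\|\le\varepsilon$. Then $|\rho(H)|\le g$.*

*Proof.* The map $\rho$ is constant on each connected component of $H$. So $\rho(H)=\rho(F)$ for some finite subgroup $F$. Take an abelian subgroup $A\le F$ of index at most $J(k)$. It is diagonal in some orthonormal basis. The diagonal unitary matrices can be covered by $\lceil2\pi/\varepsilon\rceil^k$ sets of diameter at most $\varepsilon$, and this number bounds $|\rho(A)|$. ∎

*Proof of Theorem 3.* Let $P_t=\{G(u):|u|=t\}$. Since $G_t[0]=\mathbf 1$, these sets increase with $t$. Take $\eta$ from Lemma 4 and partition the cuts greedily: an interval starting at $a$ ends at the last $b$ with $P_b\subseteq P_a^\eta$.

The first set of each new interval has a point at distance more than $\eta$ from the first set of the previous interval. These points, together with $\mathbf 1$, have pairwise distances greater than $\eta$. So there are at most $N(\eta)$ intervals.

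Fix one interval $[a,b]$, and apply Lemma 4 to $P_a$ to get $S$ and $H=H_S$. Every $P_t$ with $t\in[a,b]$ is within Hausdorff distance $\varepsilon$ of $S$. For $a<t\le b$ we have $P_aG_t[c]\subseteq P_t\subseteq P_a^\eta$. We can therefore choose $h_{t,c}\in H$ within $\varepsilon$ of $G_t[c]$, with $h_{t,0}=\mathbf 1$.

Join two points of $S$ by an edge if their distance is at most $3\varepsilon$. Let $\Omega$ be the set of components of this graph, so that $|\Omega|\le N(\varepsilon)$. The group $H$ acts on $S$ by isometries, and hence acts on $\Omega$. Elements at distance at most $\varepsilon$ act identically. By Lemma 5, the resulting permutation group $\Gamma$ has order at most $g$.

For a string $u$ with length in $[a,b]$, let $\omega(u)\in\Omega$ be the component containing the points of $S$ within $\varepsilon$ of $G(u)$. We need two facts.

1. *If $a<t\le b$ and $|u|=t-1$, then $\omega(uc)=\omega(u)h_{t,c}$.* Indeed, take $z,z'\in S$ within $\varepsilon$ of $G(u)$ and $G(uc)$ respectively. Then $\|z'-zh_{t,c}\|\le3\varepsilon$.
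2. *Strings of equal length $t$ with the same component are equivalent.* Indeed, connect their nearby points by a path in $S$, and replace each point of the path by a point of $P_t$ within $\varepsilon$ of it. This gives a chain from one string to the other with steps of size at most $5\varepsilon=\gamma$. Lemma 2 applies to each step.

Every component equals $\omega(u)$ for some $u$ of length $t$. By the second fact, $\mathcal Q_t$ can thus be viewed as a partition of $\Omega$. By the first fact with $c=0$, this partition can only become coarser as $t$ grows. Split $[a,b]$ into at most $N(\varepsilon)$ subintervals on which it is constant.

On such a subinterval, $h_{t,c}$ maps parts into parts and induces the transition of the letter $c$. The induced map is onto, and hence bijective. The letter $0$ induces the identity. So the subinterval is regular, and its group is a quotient of a subgroup of $\Gamma$. We may take $K=\lceil N(\eta)N(\varepsilon)\rceil$. ∎

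## 4. Learning Unitary Branching Programs Using Queries

A *membership query* asks for the label of one string. An *equivalence query* proposes a deterministic finite automaton, and receives a counterexample if the automaton is incorrect. Let $Q(n,k,\delta)$ be the least worst-case total number of queries with which a deterministic learner identifies every function in $\mathcal F(n,k,\delta)$. This quantity counts queries only. Running time and automaton size are treated in Section 4.3.

The next theorem is our main result. We read $\log(1/0)$ as $\infty$.

**Theorem 6.** *The following hold, with hidden constants independent of $n$, $k$ and $\delta$.*

*(a) For all $n$ and all $0\le\delta<1$,*
$$Q(n,k,\delta)=O\big(nk^2\min\{n,\log(nk/\delta)\}\big).$$

*(b) If $n\ge8\log k$ and $0\le\delta\le(nk)^{-6}$, then the bound in (a) is tight.*

*(c) If $0<\delta<1$ and $n\ge n_0(k,\delta)$, then*
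$$Q(n,k,\delta)=\Theta\big(nk\log(k/\delta)\big).$$

### 4.1. Upper Bounds

The halving algorithm proposes an automaton for the pointwise majority of the functions consistent with the answers so far. Each counterexample removes at least half of them. It therefore suffices to bound $\log|\mathcal F(n,k,\delta)|$.

*Proof of (a).* Apply Warren's theorem to the $s^n$ scores, repeating polynomials if there are too few. This gives $\log|\mathcal F(n,k,0)|=O(n^2k^2)$.

If $\delta>0$, round all $sn+2$ matrices to a net of precision $\delta/(8k(n+1))$. Every score changes by at most $\delta$ and keeps its sign. The rounded matrices thus determine $f$, so $\log|\mathcal F(n,k,\delta)|=O(nk^2\log(nk/\delta))$. ∎

An unknown reading order multiplies these counts by at most $n!$, so (a) also holds in that setting.

*Proof of the upper bound in (c).* Describe $\mathcal A_f$ using Theorem 3. The window boundaries take $O_{k,\delta}(\log n)$ bits. The state sets, the permutation groups, the transitions between windows and the accepting states take $O_{k,\delta}(1)$ bits. Each remaining transition is one of at most $g$ group elements. Hence
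$$\log|\mathcal F(n,k,\delta)|\le sn\log g+O_{k,\delta}(\log n),$$
and $\log g=O(k\log(k/\delta))$. ∎

### 4.2. Lower Bounds

Our constructions use the letters $0$ and $1$, and treat any other letter as $0$. We write $[E]$ for the truth value of a condition $E$. The first lemma adapts an adversary argument of Maass & Turán (1992).

**Lemma 7.** *Let $M\ge2$ and $\mathcal Y\subseteq[\![M]\!]^p$ with $|\mathcal Y|\ge M^{p/2}$. Suppose there are functions $f_y$, for $y\in\mathcal Y$, and inputs $x^{j,z}$ such that $f_y(x^{j,z})=[y_j>z]$ for all $j\in[p]$ and $z\in[\![M-1]\!]$. Then learning these functions takes at least $(p\log M)/24$ queries, whatever hypotheses are allowed.*

*Proof.* Let $y$ be uniform in the set $V\subseteq\mathcal Y$ of candidates consistent with the answers so far. Call $x^{j,z}$ *balanced* if both labels have probability at least $1/64$.

If no such input is balanced, each $y_j$ takes some value with probability at least $31/32$. Its entropy is then at most
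$$H_2(1/32)+\tfrac1{32}\log M\le\tfrac14\log M,$$
where $H_2$ is the binary entropy. By subadditivity, $|V|\le M^{p/4}$.

So while $|V|>M^{p/4}$, there is a balanced input and the target is undetermined. The teacher answers an equivalence query with that input as a counterexample, and a membership query with the more frequent label. Each query divides $|V|$ by at most $64$, which gives the bound. ∎

When the gap is small, a single instruction can store a table with $\Omega(k^2)$ entries. Unless stated otherwise, $d=2^r$ is the largest power of two with $2d\le k$.

**Lemma 8.** *Let $y_1,\dots,y_m:\{0,1\}^{2r}\to\mathbb Z$ satisfy $1+\sum_j\max_v|y_j(v)|\le L$. Then the function*
$$f(x,v)=\Big[\sum_jx_jy_j(v)\ge1\Big]$$
*has a read-once program of dimension $k$ and gap $k^{-3}L^{-2}$.*

*Proof.* Put $y_0\equiv-1/2$ and $x_0=1$. Define
$$Y_j=\sum_vy_j(v)\Pi_v^T,\qquad A_j=\begin{pmatrix}0&Y_j\\-Y_j^T&0\end{pmatrix},\qquad\theta=\frac1{4d^4L^2}.$$
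The program computes $\prod_{j=0}^m\exp(\theta x_jA_j)$ and then multiplies by $\mathbf 1\oplus\Pi_v$.

We have $\sum_j\|\theta A_j\|\le\sigma$, where $\sigma=\theta d^2L\le1$. Expanding the exponential series shows that the product differs from $\mathbf 1+\theta\sum_jx_jA_j$ by at most $e^\sigma-1-\sigma\le\sigma^2=\theta/4$. So the trace of the top right block of the value is within $\theta d/4$ of
$$\theta d\Big(\sum_{j\ge1}x_jy_j(v)-\tfrac12\Big).$$
By Observation 1, we can take four times this trace as the score. It has the correct sign, and its absolute value is at least $\theta d>k^{-3}L^{-2}$. ∎

*Proof of Theorem 6(b).* Let $\mu=\lfloor\frac14\min\{n,\log(1/\delta)\}\rfloor$, $M=2^\mu$ and $m=n-\mu-2r\ge n/2$. Apply Lemma 8 to $m$ arbitrary tables with values in $[\![M]\!]$, followed by the constant tables $-1,-2,\dots,-2^{\mu-1}$. The variables of the constant tables encode a number $z\in[\![M]\!]$. The function computed is
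$$\Big[\sum_{j\le m}x_jy_j(v)>z\Big].$$
We can take $L=nM$, and $k^{-3}n^{-2}M^{-2}\ge\delta$.

Inputs with a single nonzero $x_j$ satisfy Lemma 7 with $p=md^2$. This gives $\Omega(nk^2\mu)$ queries. The bound matches (a), because $\log(nk/\delta)\le\frac76\log(1/\delta)$. ∎

For (c), the gap must not shrink with $n$. We use finite groups that match the two factors in $g$.

*Proof of the lower bound in Theorem 6(c).*

**Case $\delta\le k^{-2}$.** Let $\mu=\lfloor\frac12\log(k/\delta)\rfloor$, $M=2^\mu$ and $m=n-\mu-r$. Take arbitrary tables $y_j:\{0,1\}^r\to[\![M]\!]$ for $j\in[m]$. Let $D_j$ be the diagonal matrix with entries $e^{\pi\mathrm i y_j(\alpha)/M}$, and let $F$ be a unitary matrix whose first row is constantly $d^{-1/2}$. On input $(x,z,\alpha)$, with $z\in[\![M]\!]$ written in binary, compute
$$-\mathrm i\,F\,D_1^{x_1}\cdots D_m^{x_m}\,e^{-\pi\mathrm i(z+1/2)/M}\,\Pi_{(\alpha,0)}.$$
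The top left entry gives the score
$$\frac4{\sqrt d}\sin\Big(\frac\pi M\Big(\sum_jx_jy_j(\alpha)-z-\tfrac12\Big)\Big).$$
Its absolute value is at least $4/(M\sqrt d)\ge4\sqrt\delta/k>\delta$. When $x_j$ is the only nonzero bit of $x$, the output is $[y_j(\alpha)>z]$. Lemma 7 with $p=md$ gives the bound.

**Case $\delta>k^{-2}$.** Now $\log(k/\delta)\le3\log k$, so we need $\Omega(nk\log k)$ queries. For $k\le8$, apply Lemma 7 to the $2^n$ parity functions, which have programs with scores $\pm4$.

For $k\ge9$, let $d=2^r\ge4$ be the largest power of two with $2d+1\le k$. Fix a set $\Lambda\subseteq\{0,1\}^r$ of size $d/4$. Consider families $(u_\alpha)_{\alpha\in\Lambda}$ in $\{0,1\}^r$ for which the $u_\alpha$ are distinct and the $u_\alpha\oplus\alpha$ are distinct. Choosing the entries one at a time gives at least $(d/2)^{d/4}$ such families. For each family, put
$$Y=\sum_{\alpha\in\Lambda}e_{u_\alpha}e_{u_\alpha\oplus\alpha}^T,\qquad R=\begin{pmatrix}\mathbf 1-YY^T&Y\\Y^T&\mathbf 1-Y^TY\end{pmatrix}.$$
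Then $R$ is a permutation matrix, and $\mathrm{tr}(Y\Pi_{(\alpha,\beta)})=(-1)^{\beta\cdot u_\alpha}$ for $\alpha\in\Lambda$.

Choose $m=n-2r$ such matrices independently. On input $(x,v)$, compute $R_1^{x_1}\cdots R_m^{x_m}(\mathbf 1\oplus\Pi_v)$, and add one coordinate carrying the constant $e^{\pi\mathrm i/3}$. Observation 1 gives the score $4(\tau+1/2)$, where $\tau$ is the trace of the top right $d\times d$ block of the product. Since $\tau$ is an integer, the program is $\delta$-gapped.

Inputs in which $x$ and $\beta$ are unit vectors reveal the complements of the individual bits of all the $u_\alpha$. These $p=mrd/4$ bits take at least $2^{m(r-1)d/4}\ge2^{p/2}$ joint values. Lemma 7 with $M=2$ completes the proof. ∎

### 4.3. Learning in Polynomial Time

**Theorem 9.** *Let $0<\delta<1$.*

*(a) The class $\mathcal F(n,k,\delta)$ is exactly learnable from membership and equivalence queries in time $n^{O(1)}(k/\delta)^{O(k^2)}$.*

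*(b) For fixed $k$ and $\delta$, a randomized polynomial-time learner outputs an automaton for the target with probability $1-o(1)$. It makes no equivalence queries and at most $sgn+O_{k,\delta}(\sqrt n\log^4n)$ membership queries.*

Part (a) follows from Lemma 2, since layered automata with a known order are learnable in time polynomial in $n$ and their minimum size (Angluin, 1987; Gavaldà & Guijarro, 1995). For (b), we need a variant of an observation of Braverman et al. (2014).

**Lemma 10.** *Consider a layered automaton of width at most $w$ whose transitions are bijections outside at most $K$ layers. Every reachable state is reached by a uniformly random string with probability at least $s^{-(K+1)(w+1)}$.*

*Proof.* In any layer, the least positive probability of a state drops by a factor of at most $s$. In a bijective layer, the number of reachable states cannot decrease. If it stays the same, every letter maps the old reachable set onto the new one, so the least probability does not drop. Drops therefore occur in at most $K+(K+1)w$ layers. ∎

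**Classifying Prefixes.** The learner samples $m=\lceil\log^2n\rceil$ random strings. Apply Lemma 10 to $\mathcal A_f$, and to the product of two copies of $\mathcal A_f$ started at distinct classes. A union bound shows that, with probability $1-o(1)$, the following hold at every cut:

- the sampled prefixes meet every class;
- the sampled suffixes separate every two classes.

Assume this from now on. A prefix can then be classified with $m$ queries, and all classes at one cut can be listed with $m^2$ queries.

The learner processes the layers in $O(\sqrt n)$ consecutive blocks of length at most $\lceil\sqrt n\rceil$. It carries representatives $u_1,\dots,u_q$ of the classes at the current cut, and a list $\mathcal L$ of at most $g$ permutations of $[q]$. Initially the list contains only the identity. To *reset* the list is to return it to this form.

**Algorithm 1: Learning the block between cuts $a$ and $b$.**

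1. Check that the strings $u_i0^{b-a}$ represent each class at cut $b$ exactly once. If so, label those classes by $i\in[q]$. Otherwise go to Step 4.
2. For each layer $t$ of the block and each letter $c\ne0$, select a permutation from $\mathcal L$ by elimination. Let $y$ be the block string with $c$ in layer $t$ and zeros elsewhere. Given two candidates $\pi,\pi'$, choose $i$ with $\pi(i)\ne\pi'(i)$, and a sampled suffix $v$ separating those two classes. Query $f(u_iyv)$ and discard the candidate that predicts it incorrectly. Assign the identity to the letter $0$.
3. Draw $m$ fresh random block strings $y$. For each $y$ and each $i$, check that the selected permutations predict the class of $u_iy$. If all checks pass, keep these transitions, pad the representatives with zeros, and finish the block.
4. Otherwise compute all transitions of $\mathcal A_f$ in the block by classifying prefixes. If the block is regular, pad the representatives with zeros, add the block's permutations to $\mathcal L$, and reset $\mathcal L$ if its size exceeds $g$. If it is not regular, choose new representatives at cut $b$ and reset $\mathcal L$.

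*Proof of Theorem 9(b).* Suppose the permutations selected in Step 2 mispredict the class of some $u_iy$. Apply Lemma 10 to their product with $\mathcal A_f$. For this $i$, they mispredict a fraction $\Omega_{k,\delta}(1)$ of all $y$, so they pass Step 3 with probability $o(1/n)$.

With probability $1-o(1)$, the blocks therefore compose to an automaton that tracks the correct class at every block boundary. Querying the representatives at cut $n$ gives its accepting states.

Steps 1–3 make at most $sgn+O_{k,\delta}(\sqrt n\,m^2)$ queries in total. Each execution of Step 4 makes $O_{k,\delta}(\sqrt n\,m^2)$ queries. It remains to bound the number of these executions.

At most $K$ blocks are not contained in a window. A block inside a window is regular and passes Step 1. Step 2 never discards its true permutation for a layer and letter. So the block reaches Step 4 only if it has a permutation missing from $\mathcal L$.

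Within one window, there are at most $g$ such executions up to and including the first reset. After that reset, the list contains only elements of the window's group, under a fixed labelling. There is then no further reset, and there are at most $g$ further executions. Step 4 thus runs at most $K(2g+1)$ times. All steps take polynomial time. ∎

The exponents in Lemma 2 and Theorem 9(b) are different, and each is optimal up to a constant factor.

**Proposition 11.** *Let $0<\delta\le k^{-14}$ and $n\ge k^2\log(1/\delta)$.*

*(a) For some $f\in\mathcal F(n,k,\delta)$, every deterministic automaton accepting exactly $f^{-1}(1)$ has $n(k/\delta)^{\Omega(k^2)}$ states.*

*(b) Learning $\mathcal F(n,k,\delta)$ from membership queries alone, with success probability $1/2$, takes $n(k/\delta)^{\Omega(k)}$ queries.*

*Proof.* (a) Let $M=2^{\lfloor\frac14\log(1/\delta)\rfloor}$. The input consists of a table $y:\{0,1\}^{2r}\to[\![M]\!]$ in binary, then at least $n/2$ unused variables, then $z\in[\![M]\!]$ in binary, and finally $v\in\{0,1\}^{2r}$.

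Lemma 8 computes $[y(v)>z]$ with $L=k^2M$, so the gap is $k^{-7}M^{-2}\ge\delta$. Distinct tables are inequivalent at each of at least $n/2$ cuts. Nonempty residual languages at different cuts are distinct. Hence at least $(n/2)(M^{d^2}-1)$ states are needed.

(b) Choose a prime $M$ with $2/\sqrt\delta<M<4/\sqrt\delta$. For $h_1,\dots,h_n\in\mathbb F_M^d$, let $f(x)=[\sum_jx_jh_j=0]$.

Represent this sum by a diagonal matrix of $M$-th roots of unity. The real part of its trace is either $d$ or at most $d-8/M^2$. Append $d$ constant diagonal phases whose real parts sum to $-d+4/M^2$. Observation 1 then gives scores of absolute value at least $16/M^2>\delta$.

Fix $d\lceil\log M\rceil\le n/2$ of the $h_j$ so that their subset sums cover $\mathbb F_M^d$. The remaining $m\ge n/2$ vectors give $M^{dm}$ distinct targets.

Call a positive answer *new* if the last $m$ coordinates of its query lie outside the $\mathbb F_M$-span of those of earlier positive queries. There are at most $m$ new answers. Their positions determine the transcript of a deterministic learner, because answers inside the span are implied and all other answers are negative. With $T$ queries, such a learner identifies at most $(e(T+m)/m)^m$ targets. Averaging over random choices gives $T\ge m(M^d/(2e)-1)$. ∎

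## 5. A Superlinear Size Lower Bound in Large Dimension

In this section, programs may read variables repeatedly and in any order, and they need not have a gap. Let $m$ be a power of two and $n=2m+\log m$. For $x,y\in\{0,1\}^m$ and a shift $\sigma\in\mathbb Z_m$ written in binary, the *shifted inner product* is
$$\mathrm{SIP}_n(x,y,\sigma)=\bigoplus_{i\in\mathbb Z_m}x_iy_{i+\sigma}.$$

**Theorem 12.** *Every unitary branching program of dimension $k$ computing $\mathrm{SIP}_n$ has length $\Omega(n\log(n/\log k))$. In particular, programs of length $O(n)$, including read-once programs in any order, need dimension $2^{\Omega(n)}$.*

Forster (2002) proved that every real matrix with signs $(-1)^{x\cdot y}$, for $x,y\in\{0,1\}^p$, has rank at least $2^{p/2}$. Forster et al. (2001) applied this method to probabilistic ordered decision diagrams. We combine it with the following form of a lemma of Alon & Maass (1988).

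**Lemma 13.** *Let $A,B$ be disjoint nonempty sets. Suppose each symbol of $A$ occurs at most $\alpha$ times in a sequence, and each symbol of $B$ at most $\beta$ times. One can retain a fraction at least $2^{-\alpha-\beta-1}$ of each set so that the retained occurrences form at most $\alpha+\beta$ runs, each contained in $A$ or in $B$.*

*Proof.* Induct on $\alpha+\beta$. Take the shortest prefix containing at least half the symbols of one set. If there is none, retain the symbols that never occur.

Otherwise, suppose that set is $A$. Retain the symbols of $A$ that occur in the prefix and the symbols of $B$ that do not. This keeps at least half of each set, and the prefix becomes one run. Apply induction to the rest of the sequence with parameters $\alpha-1$ and $\beta$. ∎

*Proof of Theorem 12.* The length satisfies $\ell\ge2m$, since every $x_i$ and $y_i$ is relevant. Put $R=\lceil2\ell/m\rceil$. At least half the $x_i$, and at least half the $y_i$, are read at most $R$ times. Lemma 13 retains at least $m2^{-2R-2}$ variables of each kind, read in at most $2R$ runs.

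By averaging, some shift pairs up $p\ge m2^{-4R-4}$ retained $x$-variables with retained $y$-variables. Fix that shift and set all variables outside these pairs to zero. The program now computes the inner product on $p$ pairs. Its value is a product of at most $2R$ matrices, each depending on $x$ alone or on $y$ alone.

Each inner product occurring in $\mathsf{MD}$ is therefore a sum of at most $k^{2R}$ terms of the form $\phi(x)\psi(y)$. So the matrix of scores has rank at most $2k(k^{2R}+1)^2$. Subtracting a small positive constant resolves ties and leaves rank at most $k^{4R+5}$. Forster's theorem gives
$$(4R+5)\log k\ge m2^{-4R-5}.$$
Hence $2^{8R+10}\ge m/\log k$. Both claims follow, since $4\le R\le3\ell/m$. ∎

## 6. Representing Sparse Datasets

An *$n$-dataset* consists of $n$ positive and $n$ negative strings in $\{0,1\}^n$, all distinct. Díaz Andino et al. found experimentally that read-once programs of dimension $3$ fit random $n$-datasets. They asked whether this dimension, or any constant dimension, suffices for all of them.

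**Theorem 14.** *Every $n$-dataset is consistent with a read-once program of dimension $O(\sqrt n)$. Some $n$-datasets require dimension $\Omega\big(\sqrt{n/(\log n\log\log n)}\big)$, whatever the reading order.*

*Proof.* For the upper bound, let $S_1$ be the set of all $2n$ strings. Given a nonempty $S_j$, let $d_j$ be the least power of two with $d_j^2\ge2|S_j|$. Under a random linear map $\mathbb F_2^n\to\mathbb F_2^{2\log d_j}$, each string collides with another string of $S_j$ with probability at most $1/2$. Fix a map $L_j$ that isolates at least half of $S_j$. Remove the isolated strings to obtain $S_{j+1}$.

There is a read-once program with value
$$U_x=\bigoplus_j\pm\Pi_{L_j(x)}$$
and dimension $\sum_jd_j=O(\sqrt n)$. The matrices $U_x$, for $x\in S_1$, are linearly independent. To see this, take a nontrivial linear relation, and let $j$ be the first round that removes a string $x$ of its support. The support lies in $S_j$. The $j$-th block of $U_x$ is orthogonal to the $j$-th blocks of all other strings in $S_j$. So the coefficient of $x$ is zero, a contradiction.

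Some real matrix $C$ therefore gives the numbers $\mathrm{tr}(C^TU_x)$ all the required signs. Scale $C$ and apply Observation 1.

For the lower bound, let $b=\lfloor\log n\rfloor$. Every labelling of $\{0,1\}^b\times\{0\}^{n-b}$ extends to an $n$-dataset. If dimension $k$ always suffices, then all $2^{2^b}$ functions on $b$ bits have read-once programs of dimension $k$.

If $4k^2(b+1)>2^b$, we are done. Otherwise, apply Warren's theorem to each of the $b!$ orders to get
$$2^b\le b\log b+4k^2(b+1)\log(4e\,2^b/k^2).$$
Thus $\lambda=2^b/k^2$ satisfies $\lambda=O(b\log(4e\lambda))$, which gives $\lambda=O(b\log b)$. ∎

## 7. Conclusion

In this work, we determined the query complexity of read-once unitary branching programs in two regimes. Without a gap it is $\Theta(n^2k^2)$ for $n\ge8\log k$. With a fixed gap and large $n$ it is $\Theta(nk\log(k/\delta))$, because the gap confines almost all layers to small finite groups. The same structure makes counterexamples unnecessary. We also proved size lower bounds that survive in every subexponential dimension, and showed that constant dimension cannot represent all $n$-datasets.

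Several questions remain. Our bound on the number of windows comes from compactness, so the threshold $n_0(k,\delta)$ is not explicit. Is it polynomial in $1/\delta$ for fixed $k$? Can a polynomial-time learner attain the query bound of Theorem 6(c)? Finally, we leave open a superquadratic size lower bound for explicit functions in constant dimension.

## References

Ablayev, F., Gainutdinova, A., and Karpinski, M. On computational power of quantum branching programs. In *FCT*, 2001.

Ablayev, F., Moore, C., and Pollett, C. Quantum and stochastic branching programs of bounded width. In *ICALP*, 2002.

Alon, N. and Maass, W. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37(2), 1988.

Angluin, D. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1), 1989.

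Bergadano, F., Bshouty, N. H., Tamon, C., and Varricchio, S. On learning branching programs and small depth circuits. In *EuroCOLT*, 1997.

Braverman, M., Rao, A., Raz, R., and Yehudayoff, A. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43(3), 2014.

Brodsky, A. and Pippenger, N. Characterizations of 1-way quantum finite automata. *SIAM Journal on Computing*, 31(5), 2002.

Collins, M. J. On Jordan's theorem for complex linear groups. *Journal of Group Theory*, 10(4), 2007.

Díaz Andino, F. E., Kokkou, M., de Oliveira Oliveira, M., and Vadiee, F. Unitary branching programs: Learnability and lower bounds. In *ICML*, PMLR 139, 2021.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

Forster, J., Krause, M., Lokam, S. V., Mubarakzjanov, R., Schmitt, N., and Simon, H. U. Relations between communication complexity, linear arrangements, and computational complexity. In *FSTTCS*, 2001.

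Gavaldà, R. and Guijarro, D. Learning ordered binary decision diagrams. In *ALT*, 1995.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Lee, D. H. Supplements for the identity component in locally compact groups. *Mathematische Zeitschrift*, 104, 1968.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Maass, W. and Turán, G. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9, 1992.

Qiu, D. Learning quantum finite automata with queries. arXiv:2111.14041, 2021.

Rabin, M. O. Probabilistic automata. *Information and Control*, 6(3), 1963.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
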